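# Cap, Don't Reward: Sharp Sample Thresholds for Convex Training in the Independent-Shortcut Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing the training data removes only the shortcuts that the edits cover, and a wrongly accepted edit corrupts the core feature. In a model with $k$ independent binary shortcuts, Alavi (2026) computed the false-accept rate that logistic regression withstands. For shortcuts of fixed strength, it is exponentially small in the number left uncovered. We determine, in the same model, how far a different loss can improve this.

We allow every convex objective that is symmetric in the training margins and is not minimized at a negative margin. It is minimized exactly, either over linear predictors with any weight decay or over an unpenalized linear part of an arbitrary model. Suppose that the core is more accurate than each shortcut by a fixed gap and that no shortcut is much smaller in magnitude. Then, among sample sizes $n\ge k$, classifying every group correctly has a threshold at $n\approx ke^{I}$, where $I$ is an explicit sum of Kullback–Leibler divergences over the uncovered shortcuts. Below it, all these objectives fail simultaneously with high probability. Above it, one capped linear loss returns exactly the core.

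When the core errs at a constant rate, non-increasing objectives have their own threshold, with a larger exponent. When the core is noiseless before editing, the best false-accept tolerance with uncovered set $U$ has order $\sqrt{\log(n/k)/|U|}$ for $\log\log k\ll\log(n/k)\ll|U|$. We find its leading constant.

## 1 Introduction

A classifier that relies on shortcuts fails when their relation to the label changes (Geirhos et al., 2020). One remedy is to train on edited inputs in which the shortcuts are randomized. Alavi (2026) analyzed this remedy when a set $U$ of shortcuts stays uncovered and a validator lets through a fraction $\delta$ of edits that flip the core. If the core has accuracy $p$ and shortcut $j$ has accuracy $\rho_j$, population logistic regression is correct on every group exactly when

$$
\delta<\delta^\star=\frac{p-\sigma\big(\sum_{j\in U}\lambda(\rho_j)\big)}{2p-1}. \tag{1}
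$$

Here $\lambda$ is the log-odds function and $\sigma$ is its inverse. The same paper shows that, on noiseless data, one false accept can defeat the max-margin classifier.

These statements concern two particular training rules, which leaves two questions. First, **can another loss do better?** Penalizing large margins helps when the core is perfect (Puli et al., 2023). After false accepts, however, a vote among many shortcuts is more accurate than the core, so a good loss would have to pass over the better classifier. Second, **where does the improvement stop?** An answer must cover every loss and every weight decay, including those tuned after seeing the data.

**Contributions.** All results are for the stylized model and the convex objectives of Section 2.

- **One criterion for all losses** (Theorem 1). A robust solution can exist only if an explicit point lies in an explicit polytope built from the sample. Without weight decay, a single *capped* loss succeeds whenever the point is interior.
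- **Optimal tolerances with unlimited data** (Corollary 2). Without weight decay and with $\rho_j<1$, the sum in (1) can be replaced by a maximum, and no further. For noiseless data we find the best tolerance over all losses and weight decays.
- **Sharp sample thresholds** (Theorem 3, Corollary 4). Under the regularity conditions of Assumption 1, the improvement costs about $ke^{I}$ samples. No objective in the class avoids this cost for $n\ge k$. With a constant core-error rate, non-increasing objectives need about $ke^{J}$ samples, where $J\ge I$.
- **The shape of a successful loss** (Proposition 5). When many shortcuts are uncovered, a sample that is not exponentially large and has one core error defeats every non-increasing loss. Under Assumption 1, a loss with slope $-1$ at zero also needs a Lipschitz constant of about $e^{I}$, however large the sample.

## 2 Setup: Shortcuts, Validators, and Convex Training

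**Data.** We use the edited distribution of Alavi (2026). The label $Y$ is a uniform sign, and

$$
X=(aZ_cY,\;b_1Z_1Y,\dots,b_kZ_kY),\qquad a,b_j>0,
$$

where $Z_c,Z_1,\dots,Z_k$ are signs independent of each other and of $Y$. Covered shortcuts are uniform. An uncovered shortcut $j\in U$ has $\mathbb P(Z_j=1)=\rho_j\in(\frac12,1]$. The core has accuracy $p\in(\frac12,1]$ before editing and is flipped by a false accept with probability $\delta<\frac12$. Thus $\mathbb P(Z_c=1)=p_\delta=p-\delta(2p-1)$. Put

$$
m=\mathbb E Z_c=(2p-1)(1-2\delta),\qquad \mu_j=\mathbb E Z_j,\qquad t=\mu/m\in\mathbb R^k .
$$

The sample consists of $n$ independent examples $(x_i,y_i)$, with core signs $c_i$ and shortcut signs $z_i\in\{\pm1\}^k$. Example $i$ is a *core error* if $c_i=-1$.

**Robustness.** A flip group fixes the $k$ shortcut signs and has $Z_c=1$. A score $f$ is *robust* if $yf(x)>0$ throughout all $2^k$ flip groups. Equivalently, $x_cf(x)>0$ for every input $x\in\{\pm a\}\times\prod_j\{\pm b_j\}$. A linear score $w^\top x$ is robust iff

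$$
aw_c>\sum_j b_j|w_j|,
$$

and otherwise its worst-group accuracy is $0$. An arbitrary score that is not robust has worst-group accuracy at most $\frac12$.

**Objectives.** An *objective* is a convex function $\Phi:\mathbb R^n\to\mathbb R$ of the margins $y_if(x_i)$ that is invariant under permutations and has no global minimizer with a negative coordinate. It need not have a global minimizer at all. It is *monotone* if it is non-increasing in each coordinate.

The main examples are $\Phi(s)=\sum_i\ell(s_i)$ with $\ell$ convex and $\ell'(0)<0$. These are all the convex classification-calibrated losses (Bartlett et al., 2006), including the logistic, hinge, exponential and squared losses. The average of the largest few values of such a loss is also an objective. So is $-\min_i s_i$, which with weight decay gives the max-margin classifier.

**Solutions.** A score $f$ is a *solution* of $\Phi$ in either of two cases.

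- *Linear model.* Here $f(x)=w^\top x$, and $w$ minimizes $\Phi\big((y_iw^\top x_i)_i\big)+\frac\kappa2\|w\|^2$ for some weight decay $\kappa\ge0$.
- *Model with a free linear part.* Here $f(x)=w^\top x+\varphi(x)$ for an arbitrary function $\varphi$, and $w$ minimizes $\Phi\big((y_if(x_i))_i\big)$ for that $\varphi$. We count this case as having no weight decay.

The second case includes every local minimum of a network with an unpenalized linear skip connection, whatever penalty is put on its other weights. The choices of $\Phi$, $\kappa$ and $\varphi$ may depend on the sample.

## 3 Theory

Two losses attain our bounds:

$$
\ell_{\rm cap}(s)=-s+(n+1)(|s|-1)_+,\qquad \ell_{\rm floor}(s)=-s+(n+1)(-1-s)_+ .
$$

The capped loss is a penalty form of the linear program that maximizes the total margin subject to $|w^\top x_i|\le1$. The floored loss keeps only the lower constraint on the margins and is monotone. We say that a loss *returns the core* if its unique linear solution with $\kappa=0$ is $f(x)=x_c/a$. All proofs are in Appendix A.

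### 3.1 One criterion for every convex objective

Define

$$
v_i=c_iz_i,\qquad N=\sum_ic_i,\qquad \hat t=\frac1N\sum_iz_i,
$$

$$
H=\operatorname{conv}\{v_i\},\qquad H_-=\operatorname{conv}\{v_i:c_i=-1\},\qquad D=\Big\{d\in\mathbb R^k:\sum_jb_j^2|d_j|\le a^2\Big\}.
$$

The vector $v_i$ records which shortcuts agree with the *core* of example $i$.

**Theorem 1 (Hull criterion).** *Consider any sample with $N>0$.*

*(i) If some objective has a robust solution, then $\hat t\in\operatorname{conv}(H\cup D)$. If that solution has no weight decay, then $\hat t\in H$.*

*(ii) If $\hat t$ is interior to $H$, the capped loss returns the core. If $\hat t$ is interior to $H_-$, so does the floored loss.*

Unless $\hat t$ lies on the boundary of $H$, the capped loss therefore succeeds on every sample on which any objective without weight decay succeeds. Weight decay contributes at most the fixed cross-polytope $D$.

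The point $\hat t=\sum_ic_iv_i/\sum_ic_i$ is an average of the $v_i$ in which core errors have *negative* weight. False accepts push it outward, from $\mu$ to $\mu/m$. Training can succeed only if the hull reaches that far.

**Corollary 2 (Optimal tolerances with unlimited data).** *Fix all parameters, with $U\neq\emptyset$. Almost surely, the following hold for all large $n$.*

*(a) Let $\rho_j<1$ on $U$, and put*

$$
\delta^\circ=\frac{p-\max_{j\in U}\rho_j}{2p-1}.
$$

*If $\delta<\delta^\circ$, the capped loss returns the core. If $\delta>\delta^\circ$, no solution without weight decay is robust. If also $b_j\ge a$ for all $j$, no solution at all is robust.*

*(b) Let $p=1$, $\rho_j=1$ on $U$, and $\delta>0$, and put*

$$
\delta^\bullet=\frac12\Big(1-\frac1{a^2}\sum_{j\in U}b_j^2\Big).
$$

*If $\delta<\delta^\bullet$, the linear solution of $\ell(s)=-s$ with $\kappa=1$ is robust. If $\delta>\delta^\bullet$, no solution is robust.*

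In (a), $\delta^\circ>\delta^\star$ whenever $|U|\ge2$. The core only has to beat each uncovered shortcut separately, however many there are.

Part (b) applies to the noiseless simulation of Alavi (2026), where $a=1$ and $\sum_Ub_j^2=0.74$. The largest tolerance reported there, at $n=1000$, is $3\%$. The large-sample optimum over all objectives and weight decays is $13\%$.

### 3.2 The sample cost of uncovered shortcuts

Corollary 2(a) waits until the sample has filled the cube. Our main result says how much data is actually needed.

**Assumption 1 (Regular instance).** We have $k\ge3$ and, for a fixed $\varepsilon\in(0,\frac12)$,

$$
m\ge\varepsilon,\qquad t_j\le1-\varepsilon,\qquad b_j\ge\varepsilon a\qquad\text{for all }j.
$$

Let $r_j=(1+t_j)/2$, and let $\operatorname{kl}(\cdot\|\cdot)$ be the Kullback–Leibler divergence between Bernoulli laws. Define

$$
I=\sum_{j\in U}\operatorname{kl}(r_j\,\|\,\rho_j),\qquad J=\sum_{j\in U}\operatorname{kl}(r_j\,\|\,1-\rho_j).
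$$

**Theorem 3 (Sharp sample thresholds).** *Let Assumption 1 hold and let $\alpha\in(0,\frac12)$. There is $C=C(\varepsilon,\alpha)$ such that, with*

$$
\Delta(\Gamma)=C\big(1+\sqrt\Gamma+\log\log k\big),
$$

*each of the following holds with probability at least $1-\alpha$.*

*(i) All objectives.*

- *If $k\le n\le k\,e^{I-\Delta(I)}$, no objective has a robust solution.*
- *If $n\ge k\,e^{I+\Delta(I)}$, the capped loss returns the core.*

*(ii) Monotone objectives. Suppose also that $m\le1-\varepsilon$.*

- *If $k\le n\le k\,e^{J-\Delta(J)}$, no monotone objective has a robust solution.*
- *If $n\ge k\,e^{J+\Delta(J)}$, the floored loss returns the core.*

Sufficient coverage is thus again an additive condition, as in (1), but both its sides have changed. Each uncovered shortcut costs $\operatorname{kl}(r_j\|\rho_j)$, and the budget is $\log(n/k)$. Covered shortcuts enter only through the dimension $k$.

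For example, let $p_\delta=0.9$ and $\rho_j=0.7$, so that $r_j=0.75$. By (1), population logistic regression withstands two uncovered shortcuts and fails with three. Each such shortcut adds $0.43$ to $J$ and $0.0062$ to $I$. To leading order, doubling the sample pays for $1.6$ more shortcuts with the best monotone objective and for about $112$ more with the capped loss.

### 3.3 Validator tolerance and the shape of the loss

Solving $I=\log(n/k)$ for $\delta$ gives the finite-sample counterpart of (1).

**Corollary 4 (Best false-accept tolerance).** *Fix $\varepsilon\in(0,\frac14)$ and $\eta\in(0,1)$. Let $p=1$, let $\rho_j\in[\frac12+\varepsilon,1-\varepsilon]$ on $U$, and let $b_j\ge\varepsilon a$ for all $j$. Let $k\to\infty$ with $\log(n/k)/\log\log k\to\infty$ and $\log(n/k)/|U|\to0$. Put*

$$
\delta_n=\sqrt{\frac{\log(n/k)}{2\sum_{j\in U}\sinh^2\big(\lambda(\rho_j)/2\big)}}.
$$

*If $\delta\le(1-\eta)\delta_n$, the capped loss returns the core with probability tending to $1$. If $(1+\eta)\delta_n\le\delta\le\varepsilon/2$, then with probability tending to $1$ no objective has a robust solution.*

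At $p=1$, formula (1) gives $\delta^\star\le e^{-\sum_U\lambda(\rho_j)}$. With $n=k^2$ and a constant fraction of the shortcuts uncovered, changing the loss raises the tolerance from $e^{-\Theta(k)}$ to $\Theta(\sqrt{\log k/k})$. No objective in our class improves even the leading constant.

The capped loss has two unusual features: it rises again at large margins, and it is very steep. Both are needed.

**Proposition 5 (A rising branch and a steep slope).**

*(a) Suppose $b_j\ge\varepsilon a$ for all $j$ and $\|\mu\|^2\ge2/\varepsilon^2$. With probability at least $1-ne^{-\|\mu\|^2/8}$, either the sample has no core error or no monotone objective has a robust solution.*

*(b) Let Assumption 1 hold and let $n\ge k$. There is $C=C(\varepsilon,\alpha)$ such that, with probability at least $1-\alpha$, no convex loss with $\ell'(0)=-1$ and Lipschitz constant at most $e^{I-C(1+\sqrt I)}$ has a robust solution.*

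When many shortcuts are uncovered, part (a) extends the single-false-accept failure of Alavi (2026) to noisy shortcuts, every monotone objective and every weight decay.

## 4 Related Work

**Coverage and validator error.** The model and the tolerance (1) are due to Alavi (2026), the closest earlier work. Alavi (2027) studies label-changing edits for a least-squares head on one core and one spurious Gaussian feature. With a single binary shortcut, Li (2026) locates the point at which ridge-logistic regression switches to it. These works fix the loss. Our question is the optimum over losses, and its sample cost when shortcuts are numerous.

**Losses and shortcut learning.** Tsipras et al. (2019) use one strong feature and many weak ones to show that high accuracy can preclude robustness. Our lower bound places no accuracy requirement on the learner. Pezeshki et al. (2021) and Puli et al. (2023) penalize large margins, and the latter prove that uniform margins recover a perfect core. The idea of a rising branch comes from these papers. With core errors, the core's own margins are no longer uniform, and Theorems 1 and 3 describe what remains possible. Long and Servedio (2010) defeat convex potential boosters with label noise, using a distribution adapted to the potential. Here one sample defeats all objectives at once. The linear loss in Corollary 2(b) is the unhinged loss of van Rooyen et al. (2015).

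**Convex programs and random polytopes.** The linear program behind the capped loss is the PhaseMax program of phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018), with $\sum_iy_ix_i$ as its anchor. Locating a random hull by large deviations goes back to Dyer et al. (1992); see Pafis (2026) for recent results on convex bodies. Hayakawa et al. (2023) show that capturing a point of half-space depth $\chi$ in dimension $k$ takes between $1/(2\chi)$ and $(3k+1)/\chi$ samples. Our upper bounds follow this line of argument. The constant in Corollary 4 also needs the factor $k$ in the *lower* bound, which Lemma 9 supplies. Its proof uses spare coordinates to absorb a few outlying points, a device borrowed from the memorization arguments of Sagawa et al. (2020) and Puli et al. (2023).

## 5 Discussion

In the stylized model, the requirement that the core outweigh all uncovered shortcuts together depends on the loss. Capping the margins removes it, at a sample cost that no symmetric convex objective can reduce at leading exponential order.

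The lower bound concerns training rules and is not information-theoretic. Under Assumption 1, selecting the coordinate whose sign agrees most often with the label needs only $O(\log k)$ samples. That rule uses the basis in which the factors are axes, whereas the capped loss gives the same predictions after any invertible linear mixing of the inputs.

We do not treat $\ell_1$ penalties, early stopping, non-convex losses, group weights or consistency penalties on pairs. The positive results use the fact that the core takes exactly two values, and we make no claim about their performance on real data.

## Appendix A: Proofs

Norms are Euclidean unless marked otherwise.

### A.1 Proof of Theorem 1

**Lemma 6 (Stationarity).** *Let $f$ be a robust solution of $\Phi$, with margin vector $s$. There are $g\in-\partial\Phi(s)$, $g_0\ge0$ and $d\in D$ such that*

$$
\sum_ig_ic_i=g_0,\qquad \sum_ig_iz_i=g_0d. \tag{2}
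$$

*They have the following properties.*

- *$g_0=0$ if there is no weight decay.*
- *$g_i\le g_l$ whenever $c_i=1$ and $c_l=-1$.*
- *$g\ne0$ if the sample has a core error.*
- *$g\ge0$ if $\Phi$ is monotone.*

*Proof.* Since $\Phi$ is finite and convex, optimality in $w$ gives $g\in-\partial\Phi(s)$ with $\sum_ig_iy_ix_i=\kappa w$. Here $\kappa=0$ for a model with a free linear part.

If $\kappa=0$, take $g_0=0$ and $d=0$. Otherwise $f$ is linear, and robustness gives $aw_c>\sum_jb_j|w_j|$. Take $g_0=\kappa w_c/a$ and $d_j=aw_j/(b_jw_c)$. Then (2) holds, and

$$
\sum_jb_j^2|d_j|=\frac a{w_c}\sum_jb_j|w_j|<a^2 .
$$

Robustness also implies that $s_i$ is nonzero and has the sign of $c_i$. Swapping $s_i$ and $s_l$ leaves $\Phi$ unchanged, so the subgradient inequality gives $(g_i-g_l)(s_i-s_l)\le0$. This proves the ordering.

If $g=0$, then $s$ minimizes $\Phi$ globally. It then has no negative coordinate, so there is no core error. Finally, subgradients of a non-increasing function are non-positive. ∎

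*Proof of Theorem 1(i).* By Lemma 6, choose $\gamma$ with $g_i\le\gamma$ when $c_i=1$ and $g_i\ge\gamma$ when $c_i=-1$. Put $h_i=c_i(\gamma-g_i)\ge0$. Substituting $g_i=\gamma-c_ih_i$ into (2) gives

$$
\gamma N=\sum_ih_i+g_0,\qquad \gamma\sum_iz_i=\sum_ih_iv_i+g_0d .
$$

Since $N>0$, we have $\gamma\ge0$. If $\gamma>0$, dividing by $\gamma N$ gives a convex combination

$$
\hat t=\sum_i\pi_iv_i+\pi_0d, \tag{3}
$$

with $\pi_i=h_i/(\gamma N)$ and $\pi_0=g_0/(\gamma N)$.

If $\gamma=0$, then $h=0$ and hence $g=0$. So there is no core error, and (3) holds with $\pi_i=1/n=1/N$ and $\pi_0=0$. In both cases $\pi_0=0$ when there is no weight decay. ∎

We will use one more consequence. If $\Phi$ is monotone and $c_i=1$, then $h_i=\gamma-g_i\le\gamma$. Hence

$$
\pi_i\le1/N\quad\text{for all }i\text{ with }c_i=1,\text{ if }\Phi\text{ is monotone.} \tag{4}
$$

*Proof of Theorem 1(ii).* An interior point of $H$ can be written as $\hat t=\sum_i\pi_iv_i$ with every $\pi_i>0$ and $\sum_i\pi_i=1$. To see this, write it as a proper convex combination of the mean of the $v_i$ and another point of $H$.

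For a linear score put $u_c=aw_c$ and $u_j=b_jw_j$. Its margins satisfy $s_i=u_cc_i+u\cdot z_i$ and $c_is_i=u_c+u\cdot v_i$. Therefore

$$
\sum_is_i=N(u_c+u\cdot\hat t)=N\sum_i\pi_ic_is_i,
$$

and

$$
\sum_i\ell_{\rm cap}(s_i)=\sum_i\Big[(n+1)(|s_i|-1)_+-N\pi_ic_is_i\Big].
$$

As $0<N\pi_i\le n$, the $i$-th bracket has the unique minimizer $s_i=c_i$. The core score $(u_c,u)=(1,0)$ attains all these minima together. Any minimizer therefore satisfies $u_c+u\cdot v_i=1$ for all $i$. Since $H$ has interior, the $v_i$ affinely span $\mathbb R^k$, which forces $(u_c,u)=(1,0)$.

For the floored loss, take $\pi_i>0$ on the core errors and $\pi_i=0$ elsewhere. The objective becomes

$$
\sum_{c_i=-1}\Big[(n+1)(-1-s_i)_++N\pi_is_i\Big]+(n+1)\sum_{c_i=1}(-1-s_i)_+ .
$$

Each bracket has the unique minimizer $s_i=-1$, and the last sum is non-negative. The core score minimizes every bracket and makes the last sum vanish. Uniqueness follows because $H_-$ has interior. ∎

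### A.2 Proof of Corollary 2

Almost surely, $N/n\to m>0$ and $\hat t\to t$.

(a) Every sign pattern has positive probability, so $H=[-1,1]^k$ for all large $n$. We have $t_j\ge0$, and $\max_jt_j-1$ has the sign of $\max_U\rho_j-p_\delta$, which is the sign of $\delta-\delta^\circ$. If $b_j\ge a$ for all $j$, then $D\subseteq[-1,1]^k$. Now apply Theorem 1.

(b) Let $\beta=\sum_Ub_j^2$. The functional $x\mapsto\sum_Ub_j^2x_j$ is at most $\beta$ on $H$ and at most $a^2$ on $D$. At $\hat t$ it tends to $\beta/(1-2\delta)$. This limit exceeds $\beta$ because $\delta>0$, and it exceeds $a^2$ when $\delta>\delta^\bullet$. Theorem 1(i) then rules out a robust solution.

The linear loss with $\kappa=1$ gives $w=\sum_iy_ix_i$. For this vector, $\big(aw_c-\sum_jb_j|w_j|\big)/n$ tends to $a^2(1-2\delta)-\beta$, which is positive when $\delta<\delta^\bullet$. ∎

### A.3 Three probabilistic lemmas

Assumption 1 holds throughout this subsection. Write $P_x$ for the product law on $\{\pm1\}^k$ with mean $x$. Given the core signs, the $v_i$ are independent and $v_i\sim P_{c_i\mu}$.

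**Lemma 7 (The target concentrates).** *There is $R_0=R_0(\varepsilon,\alpha)\ge1$ such that, for $n\ge R_0$, with probability at least $1-\alpha/4$,*

$$
N\ge\varepsilon n/2\qquad\text{and}\qquad\|\hat t-t\|\le R_0\sqrt{k/n}.
$$

*Proof.* Chebyshev's inequality gives $\mathbb P(N<\varepsilon n/2)\le4/(\varepsilon^2n)$. The vector $N(\hat t-t)=\sum_i(z_i-c_it)$ is a sum of independent centered vectors whose coordinates have variance at most $2$. Its expected squared norm is at most $2kn$. Apply Markov's inequality. ∎

Now fix $\nu\in\{\mu,-\mu\}$, so that $|\nu_j|\le t_j\le1-\varepsilon$. Put

$$
e_j=\operatorname{kl}\Big(r_j\,\Big\|\,\frac{1+\nu_j}2\Big),\qquad \Gamma_A=\sum_{j\in A}e_j,\qquad\Gamma=\Gamma_{[k]} .
$$

Covered shortcuts have $e_j=0$. Hence $\Gamma=I$ for $\nu=\mu$, and $\Gamma=J$ for $\nu=-\mu$. The *tilt on $A\subseteq[k]$* is the vector $\theta$ with $\theta_j=\operatorname{artanh}t_j-\operatorname{artanh}\nu_j\ge0$ for $j\in A$, and $\theta_j=0$ otherwise.

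**Lemma 8 (Tilting).** *Let $\theta$ be the tilt on $A$.*

*(a) We have $e_j\le\log(2/\varepsilon)$, $\ \|\theta\|\le\sqrt{2\Gamma_A}/\varepsilon$, and $\theta\cdot t\ge\Gamma_A/2$.*

*(b) If $V\sim P_\nu$ or $V\sim P_{-\mu}$, then $\mathbb P\big(\theta\cdot(V-t)\ge x\big)\le e^{-\Gamma_A-x}$ for all real $x$.*

*(c) Let $\zeta=\varepsilon^{3/2}/12$. Every unit vector $u$ satisfies*

$$
P_\nu\big(u\cdot(V-t)>\zeta\big)\ge\frac{\zeta^2}2\exp\Big(-\Gamma-\frac{2\sqrt\Gamma}{\varepsilon\zeta}\Big).
$$

*Proof.* (a) The first bound holds because $(1\pm\nu_j)/2\ge\varepsilon/2$.

Pinsker's inequality gives $(t_j-\nu_j)^2\le2e_j$. The derivative of $\operatorname{artanh}$ is at most $1/\varepsilon$ on $[-1+\varepsilon,1-\varepsilon]$. Together these give the second bound.

For $j\in A$, the product $\theta_j(t_j-\nu_j)$ is the sum of the divergences in the two directions, so it is at least $e_j$. Since $t_j-\nu_j\le2t_j$, the third bound follows.

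(b) Restricted to the coordinates in $A$, the function $\log(P_t/P_\nu)$ is affine with slope $\theta$, and its mean under $P_t$ is $\Gamma_A$. It therefore equals

$$
\Gamma_A+\theta\cdot(v-t). \tag{5}
$$

On the event in question, $P_\nu\le e^{-\Gamma_A-x}P_t$ pointwise on these coordinates. This proves the bound for $P_\nu$. Since $-\mu\le\nu$ and $\theta\ge0$, a coordinatewise coupling gives it for $P_{-\mu}$.

(c) Take $A=[k]$. Under $P_t$, the variable $W=u\cdot(V-t)$ is centered, with $\varepsilon\le\mathbb EW^2\le1$ and $\mathbb EW^4\le7$. By Hölder's inequality,

$$
\mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge2\zeta .
$$

Cauchy–Schwarz gives $\mathbb EW_+\le\zeta+P_t(W>\zeta)^{1/2}$, so $P_t(W>\zeta)\ge\zeta^2$.

By Chebyshev's inequality, $\theta\cdot(V-t)$ exceeds $2\sqrt\Gamma/(\varepsilon\zeta)$ with $P_t$-probability at most $\zeta^2/2$. Remove this event from $\{W>\zeta\}$ and change measure using (5). ∎

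By part (b), the tilt alone separates $t$ from roughly $e^\Gamma$ points. The next lemma gains the factor $k$.

**Lemma 9 (Separation).** *Fix $R\ge1$, and let the constant $C$ in $\Delta$ be large enough in terms of $\varepsilon,\alpha,R$. Suppose $\Gamma\ge\Delta(\Gamma)$. Let $V_1,\dots,V_{n'}$ be independent, each with law $P_\nu$ or $P_{-\mu}$, where $n'\le ke^{\Gamma-\Delta(\Gamma)}$. There is a vector $u$, determined by the $V_i$, such that with probability at least $1-\alpha/2$,*

$$
\|u\|\le1+\sqrt{2\Gamma}/\varepsilon,\qquad u\cdot t\ge\Gamma/4,
$$

$$
u\cdot(x-t)<-R\|u\|\quad\text{for all }x\in\{V_1,\dots,V_{n'}\}\cup D .
$$

*Proof.* Since $\Gamma\ge C$, we may take $\Gamma$ as large as we need. Put $\Lambda=\Gamma+\log k$, so that $n'\le e^\Lambda$ and $\Lambda\le2\Gamma\log k$.

*Step 1: the tilt separates all but a few points.* Let $B$ consist of the $q=\lceil k/\sqrt\Gamma\rceil$ coordinates with the smallest $e_j$, and let $A$ be its complement. By Lemma 8(a), $\Gamma/k\le\log(2/\varepsilon)$, so

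$$
\Gamma_A\ge\Gamma-q\Gamma/k\ge\Gamma-2\sqrt\Gamma .
$$

Let $\theta$ be the tilt on $A$, and put $\tau=R(\|\theta\|+1)+2$. Then $\tau\le C_1\sqrt\Gamma\le\Lambda$, where $C_1$ depends only on $R$ and $\varepsilon$. Define the outliers

$$
O=\{i:\theta\cdot(V_i-t)\ge-\tau\}.
$$

By Lemma 8(b), $\mathbb E|O|\le k\exp\big(-\Delta(\Gamma)+(2+C_1)\sqrt\Gamma\big)$. Markov's inequality gives

$$
\mathbb P\big(|O|>q/\Lambda^4\big)\le16\,\Gamma^{9/2}(\log k)^4\exp\big(-\Delta(\Gamma)+(2+C_1)\sqrt\Gamma\big).
$$

Lemma 8(b) also gives $\mathbb P\big(\max_i\theta\cdot(V_i-t)\ge\Lambda\big)\le e^{-\Gamma_A}$. For large $C$, with probability at least $1-\alpha/4$,

$$
|O|\le q/\Lambda^4\qquad\text{and}\qquad\theta\cdot(V_i-t)\le\Lambda\ \text{ for all }i. \tag{6}
$$

*Step 2: the spare coordinates absorb the outliers.* Condition on all the coordinates in $A$, and assume (6). This fixes $O$ and does not change the law of the coordinates in $B$. Let $\xi_i$ equal $V_i-\mathbb EV_i$ on $B$ and $0$ on $A$. Put

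$$
\psi=\frac{2\Lambda}{\varepsilon^2q},\qquad\omega=\psi\sum_{i\in O}\xi_i,\qquad u=\theta-\omega .
$$

Then $\mathbb E\|\omega\|^2\le\psi^2|O|q\le4/(\varepsilon^4\Lambda^2)$.

For fixed $x\in[-2,2]^k$ and $O'\subseteq O$, the sum $\psi\sum_{i\in O'}\xi_i\cdot x$ has at most $|O|q$ independent centered terms. Each ranges over an interval of length at most $4\psi$. By Hoeffding's inequality, the sum exceeds $1$ in absolute value with probability at most $2e^{-\varepsilon^4\Lambda^2/32}$.

Apply this to $(O',x)=(O,t)$. Apply it also, for each $l$ and conditionally on $V_l$, to $(O\setminus\{l\},V_l-t)$. There are at most $e^\Lambda+1$ such events and $\Lambda$ is large. So with conditional probability at least $1-\alpha/4$,

$$
\|\omega\|\le1,\qquad|\omega\cdot t|\le1,\qquad\Big|\psi\sum_{i\in O\setminus\{l\}}\xi_i\cdot(V_l-t)\Big|\le1\ \text{ for all }l. \tag{7}
$$

*Step 3: verification.* By (7) and Lemma 8(a), $\|u\|\le\|\theta\|+1\le1+\sqrt{2\Gamma}/\varepsilon$ and $u\cdot t\ge\Gamma_A/2-1\ge\Gamma/4$.

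If $l\notin O$, then $u\cdot(V_l-t)\le1-\tau$.

If $l\in O$, then for each $j\in B$ the numbers $\xi_{lj}$ and $V_{lj}-t_j$ both have the sign of $V_{lj}$ and magnitude at least $\varepsilon$. Hence $\psi\,\xi_l\cdot(V_l-t)\ge2\Lambda$. Together with (6) and (7), this gives

$$
u\cdot(V_l-t)\le\Lambda-2\Lambda+1\le1-\tau .
$$

In both cases the claim follows from $1-\tau<-R\|u\|$.

Finally, every $d\in D$ has $\|d\|\le\|d\|_1\le\varepsilon^{-2}$. Thus $u\cdot(d-t)\le\|u\|/\varepsilon^2-\Gamma/4$. This is less than $-R\|u\|$ for large $\Gamma$, because $\|u\|=O(\sqrt\Gamma)$. ∎

### A.4 Proof of Theorem 3

Use $(\nu,\Gamma)=(\mu,I)$ for part (i) and $(\nu,\Gamma)=(-\mu,J)$ for part (ii).

*Lower bounds.* The range of $n$ is empty unless $\Gamma\ge\Delta(\Gamma)\ge C$. In that case $n\ge k\ge\Gamma/\log(2/\varepsilon)\ge R_0$ for large $C$. By Lemma 7, with probability at least $1-\alpha/4$,

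$$
N\ge\varepsilon n/2\qquad\text{and}\qquad u\cdot(\hat t-t)\ge-R_0\|u\|\ \text{ for all }u\in\mathbb R^k. \tag{8}
$$

For (i), condition on the core signs and apply Lemma 9 to all the $v_i$, with $R=R_0$. Every $x\in\operatorname{conv}(H\cup D)$ then has $u\cdot(x-t)<-R_0\|u\|$. By (8), $\hat t$ lies outside this hull. Theorem 1(i) rules out every robust solution.

For (ii), condition on the core signs and apply Lemma 9 to the core errors only, with $R=R_0+8/(\varepsilon\alpha)$. The resulting $u$ is conditionally independent of the $v_i$ with $c_i=1$. For these, $\mathbb E\big[|u\cdot(v_i-\mu)|\;\big|\;u\big]\le\|u\|$. So with probability at least $1-\alpha/4$,

$$
\sum_{c_i=1}|u\cdot(v_i-\mu)|\le4n\|u\|/\alpha . \tag{9}
$$

Since $\mu=mt$ and $m\le1-\varepsilon$, we also have, for large $\Gamma$,

$$
u\cdot(\mu-t)=-(1-m)\,u\cdot t\le-\varepsilon\Gamma/4<-R\|u\|.
$$

Suppose that a monotone objective has a robust solution, so that (3) and (4) hold. In (3), replace each $v_i$ with $c_i=1$ by $\mu$. The result is a convex combination of points $x$ with $u\cdot(x-t)<-R\|u\|$. Bounding the effect of the replacement by (4), (8) and (9) gives

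$$
u\cdot(\hat t-t)<-R\|u\|+\frac2{\varepsilon n}\cdot\frac{4n\|u\|}\alpha=-R_0\|u\|.
$$

This contradicts (8). The exceptional events have total probability at most $\alpha$, and none depends on the objective.

*Upper bounds.* We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) in the following form. There is an absolute constant $C_2$ such that, for $\chi,\alpha\in(0,\frac12)$ and any family of subsets of a finite set with VC dimension at most $d_0$, an i.i.d. sample of size at least

$$
\frac{C_2}{\chi}\Big(d_0\log\frac1\chi+\log\frac1\alpha\Big)
$$

meets every member of probability at least $\chi$, except with probability at most $\alpha/2$.

Let $c_0=1$ in part (i) and $c_0=-1$ in part (ii). In both cases $\mathbb P(Z_c=c_0)\ge\varepsilon/2$. The sets

$$
\{(c,v):c=c_0,\ u\cdot(v-t)>\zeta\},\qquad\|u\|=1,
$$

form a family of VC dimension at most $k+1$. By Lemma 8(c), each has probability at least

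$$
\chi=\frac{\varepsilon\zeta^2}4\exp\Big(-\Gamma-\frac{2\sqrt\Gamma}{\varepsilon\zeta}\Big).
$$

For large $C$, a sample of size $n\ge ke^{\Gamma+\Delta(\Gamma)}$ therefore meets all of them with probability at least $1-\alpha/2$.

On this event, the support function of $\operatorname{conv}\{v_i:c_i=c_0\}$ exceeds $u\cdot t+\zeta$ at every unit vector $u$. So this hull contains the ball of radius $\zeta$ about $t$.

By Lemma 7, for large $C$ we also have $N>0$ and $\|\hat t-t\|<\zeta$ with probability at least $1-\alpha/4$. Then $\hat t$ is interior to $H$ in part (i) and to $H_-$ in part (ii). Apply Theorem 1(ii). ∎

### A.5 Proof of Corollary 4 and Proposition 5

*Proof of Corollary 4.* For $\delta\le\varepsilon/2$ we have $m\ge1-\varepsilon$ and $t_j\le(1-2\varepsilon)/(1-\varepsilon)\le1-\varepsilon$. So Assumption 1 holds.

Since $\mu_j=\tanh(\lambda(\rho_j)/2)$ on $U$,

$$
S:=\sum_{j\in U}\sinh^2\big(\lambda(\rho_j)/2\big)=\sum_{j\in U}\frac{\mu_j^2}{1-\mu_j^2}\ge4\varepsilon^2|U| .
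$$

Hence $\delta_n\to0$. Next, $t_j-\mu_j=2\delta\mu_j/(1-2\delta)$, so $I$ increases with $\delta$. Taylor's theorem gives, uniformly in $j$,

$$
\operatorname{kl}(r_j\|\rho_j)=\big(1+O_\varepsilon(\delta)\big)\frac{(t_j-\mu_j)^2}{2(1-\mu_j^2)},
$$

and so $I=(1+O_\varepsilon(\delta))\,2\delta^2S$. At $\delta=(1\pm\eta)\delta_n$ this equals $\big((1\pm\eta)^2+o(1)\big)\log(n/k)$.

Fix $\alpha$. Since $\log(n/k)/\log\log k\to\infty$, for all large $k$ we have $I+\Delta(I)\le\log(n/k)$ throughout the first range of $\delta$. Likewise $I-\Delta(I)\ge\log(n/k)$ throughout the second. Apply Theorem 3(i) and let $\alpha\to0$. ∎

*Proof of Proposition 5(a).* By Hoeffding's inequality and a union bound, with probability at least $1-ne^{-\|\mu\|^2/8}$ every example has $\mu\cdot z_i>\|\mu\|^2/2\ge\varepsilon^{-2}$.

Suppose that there is a core error and that a monotone objective has a robust solution. Lemma 6 gives $g\ge0$ with $g\neq0$. By (2) and $\|d\|_1\le\varepsilon^{-2}$,

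$$
\varepsilon^{-2}\sum_ig_i<\sum_ig_i\,\mu\cdot z_i=g_0\,\mu\cdot d\le\varepsilon^{-2}\sum_ig_ic_i\le\varepsilon^{-2}\sum_ig_i ,
$$

which is a contradiction. ∎

*Proof of Proposition 5(b).* Put $L=e^{I-C(1+\sqrt I)}$. The statement is vacuous unless $L\ge1$, so we may assume $I\ge C$. As in Section A.4, (8) then holds with probability at least $1-\alpha/4$.

Let $\theta$ be the tilt on $[k]$ for $\nu=\mu$, and put $\tau=R_0\|\theta\|+1=O(\sqrt I)$. Integrating Lemma 8(b) gives $\mathbb E\big(\theta\cdot(v_i-t)+\tau\big)_+\le e^{\tau-I}$. So with probability at least $1-\alpha/4$,

$$
\frac1n\sum_i\big(\theta\cdot(v_i-t)+\tau\big)_+\le\frac4\alpha e^{\tau-I}.
$$

For large $I$, every $d\in D$ satisfies $\theta\cdot(d-t)\le\|\theta\|/\varepsilon^2-I/2\le-\tau$.

Suppose that an $L$-Lipschitz convex loss with $\ell'(0)=-1$ has a robust solution. By convexity, we may take $\gamma=1$ in the proof of Theorem 1(i). Then $h_i\le L+1\le2L$, so the weights in (3) satisfy $\pi_i\le4L/(\varepsilon n)$. Hence, for large $C$,

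$$
\theta\cdot(\hat t-t)\le-\tau+\frac{16L}{\varepsilon\alpha}e^{\tau-I}<1-\tau=-R_0\|\theta\| .
$$

This contradicts (8). ∎
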